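\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist,times}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lw}{\mathsf{L}_\omega}
\newcommand{\W}{\mathsf{W}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Te}{\mathsf{T}_e}
\newcommand{\He}{\mathsf{H}_e}
\newcommand{\one}{\vec{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\Co}{C^{\mathrm{odd}}}
\newcommand{\Ce}{C^{\mathrm{even}}}
\newcommand{\eps}{\epsilon}
\newcommand{\heading}[1]{\medskip\noindent\textbf{#1}}

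\title{Erasing and Prescribing the Spectrum of the\\ Directed Hypergraph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan, Tang, Wu and Zhang proved the Cheeger inequality
$\gamma_2/2\le\phi_H\le2\sqrt{\gamma_2}$ for directed hypergraphs, where
$\gamma_2$ is the second eigenvalue of a non-linear diffusion operator. For
undirected graphs, the later eigenvalues sharpen this inequality and detect
multiple clusters. We show that they can do neither for the directed operator.
Our graphs are weighted and may have loops.

1. There are bounded-degree directed graphs with arbitrarily small $\gamma_2>0$
whose entire spectrum is $\{0,\gamma_2,\frac43-\gamma_2\}$, and which have only
two non-constant eigenvectors up to positive scaling. They have expansion
$\Theta(\sqrt{\gamma_2})$ and arbitrarily many disjoint sparse sets.

2. Let $H$ be any directed hypergraph, and let $\Sigma\subset(0,1]$ be a finite
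set whose minimum is below $\gamma_2(H)$ and whose maximum is above the largest
eigenvalue of $H$. Then $H$ has an extension with spectrum exactly
$\{0\}\cup\Sigma$. The added part is arbitrarily light and arbitrarily close to
undirected. As a consequence, we determine up to absolute constants which
expansions are compatible with any such spectrum.

3. For $0<\gamma<\Lambda\le1$ and $0<\eps\le1$, the smallest graph that is
undirected up to a factor $1+\eps$ and has only two non-constant eigenvectors,
with eigenvalues $\gamma$ and $\Lambda$, has
$\Theta(1+\eps^{-1}\log(\Lambda/\gamma))$ vertices.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The sparse cuts of an undirected normal graph $G$ are reflected in the eigenvalues
$0=\lambda_1\le\lambda_2\le\cdots$ of its normalized Laplacian. Cheeger's
inequality~\cite{AM85,Alo86} places the edge expansion $\phi_G$ between
$\lambda_2/2$ and $\sqrt{2\lambda_2}$, and the later eigenvalues add to this in
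two ways. The improved Cheeger inequality~\cite{KLLOT13} states that
\begin{equation}\label{eq:improved}
\phi_G\le O(k)\cdot\lambda_2/\sqrt{\lambda_k},
\end{equation}
so the quadratic gap closes whenever $\lambda_3$ is bounded away from zero. The
higher-order Cheeger inequality~\cite{LGT14} gives an approximate converse to the
fact that any $k$ disjoint non-empty sets satisfy
\begin{equation}\label{eq:higher}
\lambda_k\le 2\max_{i\le k}\phi(S_i).
\end{equation}

Chan, Tang, Wu and Zhang~\cite{CTWZ17} proved Cheeger's inequality for directed
hypergraphs, unifying earlier results for undirected
hypergraphs~\cite{Lou15,CLTZ18} and directed normal graphs~\cite{Yos16}. Their
inequality uses the second eigenvalue of a non-linear diffusion operator $\Lw$.
We ask how far it can be improved by using the other eigenvalues of $\Lw$. We
shall see that these eigenvalues can be removed, or placed at will, with almost
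no effect on the cuts.

\heading{Directed Hypergraphs.}
An edge $e$ of a directed hypergraph $H=(V,E,w)$ has a non-empty tail
$\Te\subseteq V$, a non-empty head $\He\subseteq V$ and a weight $w_e\ge0$. The
degree $\omega_u$ is the total weight of the edges that contain $u$. Throughout,
$|V|\ge2$ and all degrees are positive. A \emph{normal edge} is an \emph{arc}
$(\{u\},\{v\})$, an \emph{undirected edge} $(\{u,v\},\{u,v\})$, or a \emph{loop}
$(\{u\},\{u\})$. A \emph{normal graph} has only normal edges, and a
\emph{directed normal graph} has only arcs and loops. A collection of normal edges
is \emph{$\eps$-undirected} if each of its arcs $(u,v)$ weighs at most $\eps$
times its undirected edge $\{u,v\}$.

\heading{Directed Hyperedge Expansion.}
Let $\partial^+(S)$ consist of the edges whose tail meets $S$ and whose head
meets $\overline S=V\setminus S$, and let
$\partial^-(S):=\partial^+(\overline S)$. We write
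\[
\phi^\pm(S):=\frac{w(\partial^\pm(S))}{\omega(S)},\qquad
\phi_H:=\min_{\emptyset\ne S\subsetneq V}
\frac{w(\partial^+(S))}{\min\{\omega(S),\omega(\overline S)\}}.
\]

\heading{Spectrum.}
An eigenvector is a vector $f\neq0$ with $\Lw f=\lambda f$, and the
\emph{spectrum} is the set of all such $\lambda$. The operator, recalled in
Section~\ref{sec:prelim}, commutes with positive scalars but in general not with
negative ones. We therefore always count eigenvectors up to \emph{positive}
scaling. Constant vectors have eigenvalue $0$. The minimum $\gamma_2$ and the
maximum $\gmax$ of the Rayleigh quotient on their orthogonal complement are also
eigenvalues, and there are always at least two non-constant eigenvectors
(Proposition~\ref{prop:extreme}). The inequality of~\cite[Theorem~1.2]{CTWZ17} is
\begin{equation}\label{eq:cheeger}
\gamma_2/2\le\phi_H\le2\sqrt{\gamma_2}.
\end{equation}

\subsection{Our Contributions and Techniques}

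\noindent\textbf{Existing Approaches and Their Limits.}
Chan, Louis, Tang and Zhang~\cite{CLTZ18} showed that minimizing the Rayleigh
quotient orthogonally to the first two eigenvectors need not produce a third
one, and they asked whether other eigenvalues exist. For undirected hypergraphs
the operator is odd, and minimax methods supply $|V|$ eigenvalues, counted with
multiplicity~\cite{LM18}. That argument does not apply to directed edges.
In~\cite{CTWZ17}, the lack of a higher-order theory is traced to a difficulty
with projected diffusions, which is caused by hyperedges and is absent for
directed normal graphs. This leaves open whether higher eigenvalues of the
directed operator could be found by some other method. Our first result shows
that they may not exist.

\begin{theorem}[Three Eigenvalues (Section~\ref{sec:three})]\label{th:three}
For every even $\ell\ge4$, there is a strongly connected directed normal graph
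$H$ on $\ell^2$ vertices, with integer weights and all degrees equal to $30$
(loops included), such that the following hold.
\begin{compactenum}
\item The spectrum is $\{0,\gamma_2,\frac43-\gamma_2\}$, where
$\gamma_2=\frac1{15}(1-\cos\frac\pi\ell)$. There are exactly two non-constant
eigenvectors.
\item $\phi_H\ge\sqrt{\gamma_2}/12$.
\item For every $k\le\ell$, there are $k$ disjoint non-empty sets $S$, each with
$\phi^+(S),\phi^-(S)\le k/\ell$.
\end{compactenum}
\end{theorem}

\noindent\textbf{Remarks.}
Both \eqref{eq:improved} and \eqref{eq:higher} thus fail by unbounded factors for
$k=3$, and there is no fourth eigenvalue. With real weights, the construction also
gives graphs that share all their degrees, eigenvalues and eigenvectors, while
their expansions range from $\Theta(\gamma_2)$ to $\Theta(\sqrt{\gamma_2})$.

\medskip
Our main result shows that this behavior requires neither a special graph nor
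strongly directed edges.

\begin{theorem}[Prescribing the Spectrum (Section~\ref{sec:prescribe})]
\label{th:main}
Let $H=(V,E,w)$ be a directed hypergraph and $0<\eps\le1$. Let
$\Sigma=\{\mu_1<\dots<\mu_m<\Lambda\}\subset(0,1]$, with $m\ge1$, satisfy
$\mu_1<\gamma_2(H)$ and $\gmax(H)<\Lambda$. One can add vertices and an
$\eps$-undirected collection of normal edges to $H$ so that the resulting $H'$
has the following properties.
\begin{compactenum}
\item The degree of each $u\in V$ grows by at most $\eps\omega_u$. The new
vertices have total degree at most $\eps\min_{u\in V}\omega_u$, and their number
depends only on $\Sigma$ and $\eps$.
\item The spectrum of $H'$ is exactly $\{0\}\cup\Sigma$, and $\gamma_2(H')=\mu_1$.
Each $\mu_j$ has exactly one eigenvector. If $m=1$, then so does $\Lambda$.
\item $\min\{\phi_H/3,\ \sqrt{\mu_1\Lambda}/40\}\le\phi_{H'}\le\phi_H+\eps$.
\end{compactenum}
\end{theorem}

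\noindent\textbf{Remarks.}
By property~1, the expansions $\phi^\pm(S)$ of every $S\subseteq V$ change by at
most $\eps$. Extending test vectors by zero shows that property~1 also forces
$\gamma_2(H')\le\gamma_2(H)+2\eps$ and $\gmax(H')\ge\gmax(H)/(1+\eps)$. Hence the
two conditions relating $\Sigma$ to $H$ are necessary, apart from their
strictness. The bound $\Lambda\le1$ fixes the scale. Any $H$ satisfies
$\gmax\le2/3$ once loops are added to triple its degrees, and this merely divides
the operator and all expansions by $3$.

\begin{corollary}[Expansions Compatible with a Spectrum]\label{cor:feasible}
Let $\Sigma\subset(0,1]$ be finite, with minimum $\gamma$ and maximum
$\Lambda>\gamma$. Every directed hypergraph with $\gamma_2>0$ and spectrum
$\{0\}\cup\Sigma$ has expansion in $[\gamma/2,\sqrt{8\gamma\Lambda}]$.
Conversely, for every $\psi\in(\gamma,\sqrt{\gamma\Lambda}]$ and $\eps>0$, some
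$\eps$-undirected normal graph has this spectrum, exactly one eigenvector for
$\gamma$, and expansion in $[\psi/40,\psi]$.
\end{corollary}

In particular, when $\Lambda=1$, knowing the whole spectrum improves neither side
of~\eqref{eq:cheeger} by more than a constant factor. This holds for
\emph{every} choice of the spectrum, and not only for a worst one.

\heading{Proof Intuition.}
Replace each arc by an undirected edge carrying a proper fraction of its weight.
Suppose that the resulting linear Laplacian has a $\lambda$-eigenvector $g$ that
never increases along an arc. Pairing the equation $\Lw f=\lambda f$ with $g$
then leaves a sum of non-negative terms. All of them must vanish, which forces $f$
to be constant across many arcs. We call $g$ a \emph{witness} for $\lambda$. In
Theorem~\ref{th:three}, one vector is a witness for every value between $\gamma_2$
and $\gmax$. In an $\eps$-undirected graph, one vector can serve only for a window
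of ratio $1+\eps$. For Theorem~\ref{th:main} we therefore build a gadget with a
chain of overlapping windows, and couple its parts so that only the two ends of
the chain remain eigenvalues. The gadget has two mirror halves whose effects on
$H$ cancel, so its witnesses work for every $H$.

\medskip
The chain of windows cannot be avoided, and its length gives the right trade-off
between asymmetry and size.

\begin{theorem}[Asymmetry versus Size (Section~\ref{sec:size})]\label{th:size}
Let $0<\gamma<\Lambda\le1$ and $0<\eps\le1$. Consider the $\eps$-undirected normal
graphs that have exactly two non-constant eigenvectors, with eigenvalues $\gamma$
and $\Lambda$. Each of them has at least $1+\eps^{-1}\ln(\Lambda/\gamma)$
vertices, and one of them has $O(1+\eps^{-1}\ln(\Lambda/\gamma))$ vertices.
\end{theorem}

\subsection{Related Work}

\noindent\emph{Eigenvalues of Non-Linear Laplacians.}
Earlier examples concern odd operators, and they exhibit many eigenvectors
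rather than few. Macgregor and Sun~\cite{MS21} answered the question
of~\cite{CLTZ18} with undirected hypergraphs that have unboundedly many
eigenvectors. The graph $p$-Laplacian has $|V|$ variational eigenvalues, which are
related to multi-way expansion~\cite{TH18}, and its full spectrum can be
exponentially large~\cite{Col26}.

\smallskip\noindent\emph{Higher-Order Cheeger Inequalities.}
Positive results are known for quantities that are not eigenvalues of $\Lw$, and
our theorems do not conflict with them. Higher-order inequalities for undirected
hypergraphs are proved in~\cite{CLTZ18} in terms of procedural minimizers. Lau,
Tung and Wang~\cite{LTW23} study reweighted eigenvalues of directed graphs. For
those, the natural higher-order inequality fails, but an improved Cheeger
inequality holds.

\smallskip\noindent\emph{Origins of the Techniques.}
Ruling out solutions by testing against a positive eigenfunction is classical for
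elliptic equations with jumping non-linearities, in the line of work of
Ambrosetti and Prodi~\cite{AP72} and Kazdan and Warner~\cite{KW75}.
Lemma~\ref{lem:witness} adapts that idea, with monotonicity along arcs in place of
positivity. Guattery and Miller~\cite{GM98} used a product with a path to hide a
good cut from the second eigenvector. The expansion estimate in
Section~\ref{sec:three} is a standard one for Cartesian products
(see~\cite{CT98}), and Section~\ref{sec:size} uses saddle point
reduction~\cite{Ama79}.

\heading{Paper Organization.}
Section~\ref{sec:prelim} introduces witnesses, and Section~\ref{sec:three} proves
Theorem~\ref{th:three}. The linear algebra of the gadget is in
Section~\ref{sec:gadget}, and the gadget is attached to $H$ in
Section~\ref{sec:prescribe}. Section~\ref{sec:size} proves
Theorem~\ref{th:size}.

\section{Diffusion Operator and Witnesses}
\label{sec:prelim}

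Let $\W$ be the diagonal matrix of degrees, and put
$\langle f,g\rangle_\omega:=f^\top\W g$ and
$\Var(f):=\min_{c\in\R}\|f-c\one\|_\omega^2$. We write $\chi_u$ for the indicator
vector of $u$, and $[x]^+:=\max\{x,0\}$. The discrepancy of an edge, the energy
and the discrepancy ratio are
\[
\Delta_e(f):=\max_{u\in\Te}f_u-\min_{v\in\He}f_v,\qquad
\En(f):=\sum_{e\in E}w_e([\Delta_e(f)]^+)^2,\qquad
\D(f):=\frac{\En(f)}{\|f\|_\omega^2}.
\]
The numbers $\gamma_2$ and $\gmax$ are the minimum and the maximum of $\D$ over
$0\ne f\perp_\omega\one$. Equivalently, they are the best constants in
$\gamma_2\Var(f)\le\En(f)\le\gmax\Var(f)$.

\heading{Diffusion Operator.}
There are no stationary vertices in this paper. The diffusion rules
of~\cite[Definition~2.4]{CTWZ17} give
\begin{equation}\label{eq:op}
\W\Lw f=\sum_{e\in E}w_e[\Delta_e(f)]^+(\mathsf s_e-\mathsf i_e).
\end{equation}
Here $\mathsf s_e$ is a probability vector supported on the maximizers of $f$ in
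$\Te$, and $\mathsf i_e$ is one supported on the minimizers of $f$ in $\He$. We
never need to know how these vectors are chosen. No choice arises for a normal
edge, or for an edge on which $f$ is constant. From~\eqref{eq:op} we get
$\langle f,\Lw f\rangle_\omega=\En(f)$ and $\Lw f\perp_\omega\one$. Hence an
eigenvector $f$ has eigenvalue $\D(f)$, and $f\perp_\omega\one$ if this eigenvalue
is non-zero.

\begin{proposition}[The Two Extreme Eigenvalues]\label{prop:extreme}
Both $\gamma_2$ and $\gmax$ are eigenvalues, and there are at least two
non-constant eigenvectors. Moreover, $\phi_H\le\sqrt{8\gamma_2\gmax}$.
\end{proposition}

\begin{proof}
Every minimizer for $\gamma_2$ is an eigenvector by~\cite[Theorem~1.2]{CTWZ17}.
Let $f$ be a maximizer. By~\eqref{eq:op}, $2\W\Lw f$ is a subgradient of the
convex function $\En$ at $f$. The smooth function $\gmax\|\cdot\|_\omega^2$
touches $\En$ from above at $f$, so $\Lw f=\gmax f$. This gives two non-constant
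eigenvectors if $\gamma_2<\gmax$. Otherwise, both $f$ and $-f$ are maximizers.

For the last claim we may assume $\gmax>0$. Every edge that contains $u$ and is
not a loop lies in $\partial^+(\{u\})\cup\partial^-(\{u\})$. These edges therefore
weigh at most $(\D(\chi_u)+\D(-\chi_u))\,\omega_u\le c\,\omega_u$, where
$c:=2\gmax$. So we can change the loops to make every degree equal to
$c\,\omega_u$, which divides $\phi_H$ and $\gamma_2$ by $c$. Now
\eqref{eq:cheeger} gives $\phi_H\le2\sqrt{c\gamma_2}$.
\end{proof}

\heading{Interpolating Laplacians.}
Suppose that the edges are divided into three groups: a group $E_0$ of arbitrary
edges; a group of undirected edges and loops, with combinatorial Laplacian matrix
$\M_0$; and a group $\mathcal A$ of arcs with weights $a_{uv}>0$. The weight of a
normal edge may be shared between groups. Two opposite arcs of equal weight may be
treated as one undirected edge, because they contribute in the same way
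to~\eqref{eq:op}. For $s\in[0,1]^{\mathcal A}$, define
\[
\M_s:=\M_0+\sum_{(u,v)\in\mathcal A}s_{uv}\,a_{uv}
(\chi_u-\chi_v)(\chi_u-\chi_v)^\top ,
\]
and write $\M_1$ when every $s_{uv}$ equals $1$. The energy of the last two groups
lies between $f^\top\M_0f$ and $f^\top\M_1f$.

\begin{definition}[Witness]
A vector $g$ is a \emph{witness} for $\lambda$ if it is constant on each edge of
$E_0$, satisfies $g_u\ge g_v$ for all $(u,v)\in\mathcal A$, and satisfies
$\M_sg=\lambda\W g$ for some $s\in(0,1)^{\mathcal A}$.
\end{definition}

\begin{lemma}[Witnesses Constrain Eigenvectors]\label{lem:witness}
If $g$ is a witness for $\lambda$ and $\Lw f=\lambda f$, then $f_u=f_v$ for every
$(u,v)\in\mathcal A$ with $g_u>g_v$.
\end{lemma}

\begin{proof}
Since $\M_s$ is symmetric, $g^\top\W\Lw f=\lambda g^\top\W f=g^\top\M_sf$. The
terms of~\eqref{eq:op} that come from $E_0$ are orthogonal to $g$, and
$g^\top\M_0f$ appears on both sides. What remains is
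\[
\sum_{(u,v)\in\mathcal A}a_{uv}\,(g_u-g_v)
\bigl([f_u-f_v]^+-s_{uv}(f_u-f_v)\bigr)=0 .
\]
For $0<s<1$, the quantity $[x]^+-sx$ is positive unless $x=0$. Hence every term is
non-negative, and the claim follows.
\end{proof}

\section{Directed Graphs with Three Eigenvalues}
\label{sec:three}

Fix an even $\ell\ge2$, and put $\nu:=2-2\cos\frac\pi\ell$ and $\gamma:=\nu/30$.
Let $G$ be an undirected normal graph on a vertex set $U$, possibly with loops,
whose weighted adjacency matrix $A_G$ has all row sums equal to $3$. Define a
vector on $V:=[\ell]\times U$ by $g(i,x):=\cos(\pi(i-\frac12)/\ell)$. It is
strictly decreasing in $i$. We prove the following generalization of
Theorem~\ref{th:three}.

\begin{theorem}[Eigenpairs Independent of $G$]\label{th:product}
If $\gamma_2(G)>10\gamma$, then there is a directed normal graph $H$ on $V$, with
all degrees equal to $30$, such that the following hold.
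\begin{compactenum}
\item The non-constant eigenvectors are $-g$, with eigenvalue $\gamma$, and $g$,
with eigenvalue $\frac43-\gamma$.
\item $\frac1{20}\min\{\phi_G,\frac1\ell\}\le\phi_H\le\min\{\phi_G,\frac1\ell\}$.
\item If $X\subset U$ has expansion $\phi$ in $G$, then
$\phi^\pm([\ell]\times X)\le\frac3{10}\phi$.
\end{compactenum}
If $G$ has integer weights, then so does $H$.
\end{theorem}

\begin{proof}
\textbf{Construction.}
Let $A_P$ be the adjacency matrix of the path on $[\ell]$ with a unit loop at each
end. Put $A:=A_P\otimes\I+\I\otimes A_G$. The reflection
$J(i,x):=(\ell+1-i,x)$ has no fixed point, and its permutation matrix commutes with
$A$. Define
\[
B:=2J(A+5\I).
\]
The matrices $A$ and $B$ are symmetric and non-negative, with row sums $5$ and
$20$. If $u\ne v$ have the same first coordinate, then $Ju$ and $v$ differ in both
coordinates, so $B_{uv}=0$.

For $u\ne v$, give the arc $(u,v)$ weight $A_{uv}+B_{uv}$ if $g_u>g_v$, and weight
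$A_{uv}$ otherwise. Every degree is at most $2\cdot5+20$, and we raise it to $30$
with a loop. In the notation of Section~\ref{sec:prelim}, we take $E_0=\emptyset$
and let $\mathcal A$ carry the weights that come from $B$. Then
\[
\M_0=5\I-A,\qquad \M_1=25\I-A-B .
\]

\noindent\textbf{The two extreme eigenvectors.}
For $0\le j<\ell$, the vector $i\mapsto\cos(\pi j(i-\frac12)/\ell)$ is an
eigenvector of $A_P$ with eigenvalue $2\cos(\pi j/\ell)$, and the reflection
multiplies it by $(-1)^j$. Since $3\gamma_2(G)>\nu$, the second eigenvalue of
$\M_0$ is $\nu$, with eigenspace $\R g$.

On the subspace $\{Jf=f\}$ we have $\M_1=15\I-3A\preceq30\I$. On the subspace
$\{Jf=-f\}$ we have $\M_1=35\I+A$. Hence the largest eigenvalue of $\M_1$ is
$40-\nu$, again with eigenspace $\R g$.

It follows that a non-constant eigenvector of $\Lw$ has its eigenvalue in
$[\gamma,\frac43-\gamma]$, and lies in $\R g$ if the eigenvalue is an endpoint.
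No arc of $\mathcal A$ has positive discrepancy at $-g$, and all of them do at
$g$. Therefore $\Lw(-g)=\gamma\cdot(-g)$ and $\Lw g=(\frac43-\gamma)g$.

\smallskip\noindent\textbf{No eigenvalue in between.}
For constant $s\in(0,1)$ we have $\M_s=(1-s)\M_0+s\M_1$. So $g$ is a witness for
every $\lambda\in(\gamma,\frac43-\gamma)$. If $\Lw f=\lambda f$, then
Lemma~\ref{lem:witness} gives $f_u=f_v$ whenever $B_{uv}>0$. In particular,
$A_{uv}>0$ implies $f_u=f_{Ju}=f_v$. The graph of $A$ is connected, so $f$ is
constant, and hence $f=0$. This proves statement~1.

\smallskip\noindent\textbf{Expansion.}
Let $S\subset V$ have density $p\le\frac12$. Let $p_i$ and $p_x$ be its densities
in $\{i\}\times U$ and in $[\ell]\times\{x\}$. Counting only the weights from $A$,
\[
w(\partial^\pm(S))\ge\sum_i3\phi_G|U|\,p_i(1-p_i)+\sum_x4p_x(1-p_x).
\]
Variance is subadditive on product spaces, so
$p(1-p)\le\frac1\ell\sum_ip_i(1-p_i)+\frac1{|U|}\sum_xp_x(1-p_x)$. This gives
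$w(\partial^\pm(S))\ge\frac12|S|\min\{3\phi_G,4/\ell\}$, and the lower bound in
statement~2 follows.

The arcs leaving $\{i>\ell/2\}\times U$ have total weight $|U|$, so
$\phi_H\le1/(15\ell)$. The entries of $A+B$ between $[\ell]\times X$ and its
complement sum to $3\ell$ times the weight of the cut of $X$ in $G$. This proves
statement~3, which in turn gives $\phi_H\le\phi_G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:three}]
Let $G$ be the cycle of length $\ell$ with a unit loop at every vertex. Then
$3\gamma_2(G)=2-2\cos(2\pi/\ell)>\nu$ and $\phi_G=4/(3\ell)$. Since
$\gamma\le1/(3\ell^2)$, we get $\phi_H\ge1/(20\ell)\ge\sqrt\gamma/12$. For
statement~3, take $k$ disjoint segments of the cycle with $\lfloor\ell/k\rfloor$
vertices each. Each has expansion at most $4k/(3\ell)$ in $G$.
\end{proof}

If instead $G$ has two vertices, then $\gamma_2(G)=2\phi_G$, and $\phi_G$ may be
any number in $(5\gamma,1]$. This gives the graphs with identical eigenpairs that
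were mentioned after Theorem~\ref{th:three}.

\section{Covering an Interval with Non-Negative Eigenvectors}
\label{sec:gadget}

Fix $0<\mu<\Lambda\le1$ and $0<\eps\le1$. In this section we construct a family of
symmetric matrices such that every value in $(\mu,\Lambda)$ is an eigenvalue of
one of them, with a non-negative eigenvector. These eigenvectors will become
witnesses in Section~\ref{sec:prescribe}.

\heading{Scales.}
Let $K\ge2$ be the least integer with $q:=(\Lambda/\mu)^{1/(K+1)}\le1+\eps/5$. Put
\[
\theta_k:=\mu q^k\quad(0\le k\le K+1),\qquad
\sigma:=(q-1)\mu/2,\qquad \rho:=\Lambda/20 .
\]
Consecutive values $\theta_k$ differ by at least $2\sigma$, and
$\theta_{K-1}=\Lambda/q^2>2\Lambda/3$.

\heading{Blocks.}
For each $k\in[K]$ we define a block $Z_k$ and a symmetric matrix $P_k$ indexed by
$Z_k$.
\begin{compactitem}
\item If $\theta_{k+1}\le\Lambda/4$, the block is \emph{long}. It is a copy of
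$[\ell_k]$, where $\ell_k:=\lceil\sqrt{\Lambda/\theta_{k-1}}\,\rceil$, and
$h^\top P_kh=\rho\bigl(h_1^2+\sum_{i<\ell_k}(h_{i+1}-h_i)^2\bigr)$. The absolute
row sums of $P_k$ are at most $4\rho$.
\item Otherwise the block is \emph{short} and has one element. We put $P_k:=0$,
except that $P_K:=\sigma$.
\end{compactitem}
Let $Z$ be the disjoint union of the blocks, let $N:=|Z|$, and let $z_*$ be the
element of $Z_K$. The smallest eigenvalue $\nu_k\ge0$ of $P_k$ has a positive
eigenvector, by the Perron--Frobenius theorem. Moreover,
\begin{equation}\label{eq:nu}
\nu_k\le\theta_{k-1}/4 .
\end{equation}
Indeed, for a long block the test vector $h_i=i$ gives $\nu_k\le3\rho/\ell_k^2$,
and for the last block we have $\sigma\le\mu/10$.

\heading{Windows.}
The window of block $k$ is $(\alpha_k,\beta_k):=(\theta_{k-1},\theta_{k+1})$,
except that the two outer endpoints $\alpha_1\in[\mu,\mu+\sigma]$ and
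$\beta_K\in[\Lambda-\sigma,\Lambda]$ are still to be chosen. For every choice, the
windows cover $(\alpha_1,\beta_K)$, and
\begin{equation}\label{eq:sep}
\alpha_k\ge\alpha_1+\sigma\quad(k>1),\qquad \beta_k\le\beta_K-\sigma\quad(k<K).
\end{equation}

\heading{Matrices.}
For $s\in[0,1]$, $t\in[-1,1]$ and a coupling parameter $\eta>0$, define
\begin{align*}
C(s)&:=\bigoplus_{k\in[K]}\Bigl(P_k+\bigl((1-s)\alpha_k+s\beta_k-\nu_k\bigr)\I\Bigr),\\
\Co(s,t)&:=C(s)+t\eta\,(N\I+\one\one^\top),\\
\Ce(s,t)&:=C(s)-\sigma\chi_{z_*}\chi_{z_*}^\top+t\eta\,(N\I-\one\one^\top).
\end{align*}
The smallest eigenvalue of the $k$-th block of $C(s)$ is $(1-s)\alpha_k+s\beta_k$.
All eigenvalues of a long block are at most $\Lambda/4+4\rho<\Lambda/2$. Hence the
extreme eigenvalues of $C(0)$ are $\alpha_1$ and $\alpha_K$, and those of $C(1)$
are $\beta_1$ and $\beta_K$.

\begin{lemma}[Positive Extreme Eigenvectors]\label{lem:positive}
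If $t<0$, the eigenspace of the smallest eigenvalue of $\Co(s,t)$ is spanned by a
positive vector. If $t>0$, the same holds for the largest eigenvalue.
\end{lemma}

\begin{proof}
For $t<0$, all off-diagonal entries are negative, so the Perron--Frobenius theorem
applies.

For $t>0$, we may subtract $t\eta N\I$ and consider the largest eigenvalue
$\lambda$ of $C(s)+t\eta\one\one^\top$. It strictly exceeds every diagonal entry
of $C(s)$, and in particular $\lambda>\alpha_K>2\Lambda/3$. On a short block,
$\lambda\I-C(s)$ is a positive number. On a long block, it equals $c\I-P_k$ with
$c>2\Lambda/3-\Lambda/4>8\rho$. The absolute row sums of $P_k/c$ are less than
$\frac12$, so
\[
(c\I-P_k)^{-1}\one=\frac1c\Bigl(\one+\sum_{i\ge1}(P_k/c)^i\,\one\Bigr)
\]
is positive. Thus $\lambda\I-C(s)$ is invertible, and
$(\lambda\I-C(s))^{-1}\one$ is positive. Every eigenvector $h$ for $\lambda$
satisfies $(\lambda\I-C(s))h=t\eta(\one^\top h)\one$, so it is a multiple of this
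vector.
\end{proof}

\begin{lemma}[Covering the Interval]\label{lem:cover}
If $0<\eta\le\sigma/(2N)$, then $\alpha_1$ and $\beta_K$ can be chosen so that the
following hold.
\begin{compactenum}[(a)]
\item The smallest eigenvalue of $\Co(0,-1)$ is $\mu$, and the largest eigenvalue
of $\Co(1,1)$ is $\Lambda$. Their eigenspaces are spanned by positive vectors
$h^-$ and $h^+$, respectively.
\item $\Ce(0,-1)\succ\mu\I$ and $\Ce(1,1)\preceq(\Lambda-\sigma)\I$.
\item For every $\lambda\in(\mu,\Lambda)$, there are $s\in(0,1)$, $t\in(-1,1)$ and
a non-zero vector $h\ge0$ such that $\Co(s,t)h=\lambda h$.
\end{compactenum}
\end{lemma}

\begin{proof}
(a) We have $0\preceq\eta(N\I+\one\one^\top)\preceq\sigma\I$. So the smallest
eigenvalue of $\Co(0,-1)$ lies in $[\alpha_1-\sigma,\alpha_1]$. It depends
continuously on $\alpha_1$ and not at all on $\beta_K$, so it equals $\mu$ for
some $\alpha_1\in[\mu,\mu+\sigma]$. Likewise, the largest eigenvalue of $\Co(1,1)$
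lies in $[\beta_K,\beta_K+\sigma]$, and it equals $\Lambda$ for some
$\beta_K\in[\Lambda-\sigma,\Lambda]$. Now apply Lemma~\ref{lem:positive}.

(b) By~\eqref{eq:sep}, $\Ce(0,-1)\succeq(\alpha_1-\eta N)\I$. Testing $\Co(0,-1)$
on the positive eigenvector of $P_1$, extended by zero, gives
$\mu<\alpha_1-\eta N$. Again by~\eqref{eq:sep}, together with the bound on long
blocks, $\Ce(1,1)\preceq(\beta_K-\sigma+\eta N)\I$. Testing $\Co(1,1)$ on
$\chi_{z_*}$ gives $\Lambda\ge\beta_K+\eta N$.

(c) If $\lambda\in(\alpha_k,\beta_k)$, take $t=0$, choose $s$ with
$(1-s)\alpha_k+s\beta_k=\lambda$, and let $h$ be the positive eigenvector of
$P_k$, extended by zero. It remains to treat $(\mu,\alpha_1]$ and
$[\beta_K,\Lambda)$. As $s$ goes from $0$ to $1$, the smallest eigenvalue of
$\Co(s,s-1)$ moves continuously from $\mu$ to $\beta_1>\alpha_1$. The largest
eigenvalue of $\Co(s,s)$ moves continuously from $\alpha_K<\beta_K$ to $\Lambda$.
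So each remaining $\lambda$ is attained at some $s\in(0,1)$, and
Lemma~\ref{lem:positive} supplies $h$.
\end{proof}

\section{Prescribing the Spectrum}
\label{sec:prescribe}

We now prove Theorem~\ref{th:main}.

\heading{Proof Strategy.}
For each $j\in[m]$, we attach a gadget built from Section~\ref{sec:gadget} with
$\mu=\mu_j$. The first gadget forces every eigenvector with a non-zero eigenvalue
to vanish on $V$. The gadgets can then be analyzed separately, and gadget $j$
contributes only $\mu_j$ and $\Lambda$. We mark the objects of gadget $j$ with a
subscript $j$ when several gadgets are involved.

\subsection{Construction}

For each gadget, we add its set $Z$ and a mirror copy $Z'=\{z':z\in Z\}$ to the
vertex set. The number $n':=2\sum_jN_j$ of new vertices depends only on $\Sigma$
and $\eps$, and so do the numbers $\sigma_j$.

\heading{Parameters.}
Choose positive numbers $\zeta,\tau,\delta,\eta$, in this order, as follows.
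\begin{compactitem}
\item $\zeta\le\eps$ and $(1+\zeta)\mu_1<\gamma_2(H)$.
\item $\tau\le\frac14\min\{\mu_1,\zeta\}$ and $\gmax(H)+2\tau<\Lambda$.
\item $\delta n'\le\eps\min_{u\in V}\omega_u$, and
$b:=\delta n'/\omega(V)$ is less than $\tau$ and less than every $\sigma_j$.
\item $\eta\le\sigma_j/(2N_j)$ for all $j$, and
$\eta\le\eps\tau\delta/(3\Omega)$, where $\Omega:=(1+\zeta)\omega(V)+\delta n'$.
\end{compactitem}
Fix the windows of each gadget by Lemma~\ref{lem:cover}. The intended degrees are
$\omega'_u:=(1+\zeta)\omega_u$ for $u\in V$, and $\omega'_u:=\delta$ for each new
vertex $u$. They sum to $\Omega$. We write $\W'$, $\|\cdot\|_{\omega'}$ and
$\Var'$ for the corresponding notions, and put $\pi_u:=\omega_u/\omega(V)$ for
$u\in V$.

For $z\in Z_k$, let $a_z:=\beta_k-\alpha_k>0$ and $\kappa_z:=\alpha_k-\nu_k-\tau$,
and add $\rho$ to $\kappa_z$ if $z$ is the first element of a long block.
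By~\eqref{eq:nu} and $2(q^2-1)\le\eps$,
\begin{equation}\label{eq:rates}
\kappa_z\ge\alpha_k/2,\qquad a_z\le(q^2-1)\alpha_k\le\eps\kappa_z,\qquad
\kappa_z+a_z\le1 .
\end{equation}

\heading{Edges.}
Step \textsf{(E0)} is performed once, and the other steps are performed for each
gadget.
\begin{compactitem}
\item[\textsf{(E0)}] Join every two vertices $u\ne v$, old or new, by an undirected
edge of weight $\tau\omega'_u\omega'_v/\Omega$.
\item[\textsf{(E1)}] For $z\in Z$ and $u\in V$, add undirected edges $\{z,u\}$ and
$\{z',u\}$ of weight $\delta\pi_u\kappa_z$, and arcs $(z,u)$ and $(u,z')$ of weight
$\delta\pi_ua_z$.
\item[\textsf{(E2)}] Join consecutive elements of each long block by an undirected
edge of weight $\delta\rho$, both in $Z$ and in $Z'$. Add an undirected edge
$\{z_*,z_*'\}$ of weight $\delta\sigma/2$.
\item[\textsf{(E3)}] For all $y,z\in Z$, including $y=z$, lower the weight of
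$\{y,z'\}$ by $\delta\eta$, and add an arc $(y,z')$ of weight $2\delta\eta$.
\end{compactitem}
Weights of parallel edges are added. After \textsf{(E3)}, the edge $\{y,z'\}$ still
weighs at least $\tau\delta^2/\Omega-\delta\eta\ge2\delta\eta/\eps$. Together
with~\eqref{eq:rates}, this shows that the new edges are $\eps$-undirected.
Finally, we add loops to raise every degree to $\omega'_u$. We check below that
this is possible.

\subsection{Energy Bounds}

Let $E_0$ consist of the edges of $H$, and let $\mathcal A$ consist of the new
arcs. Write $\M(s,t)$ for the interpolating Laplacian with coefficient $s$ on the
arcs of \textsf{(E1)} and coefficient $(1+t)/2$ on those of \textsf{(E3)}. Thus
$\M_0=\M(0,-1)$ and $\M_1=\M(1,1)$. In $\M(s,t)$, step \textsf{(E3)} contributes a
net weight $t\delta\eta$ to each pair $\{y,z'\}$. Step \textsf{(E0)} contributes
the energy $\tau\Var'(f)$, and its Laplacian equals $\tau\W'$ on the vectors
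$f\perp_{\omega'}\one$.

For $h\in\R^Z$, let $\widehat h$ equal $h$ on $Z$, $-h$ on $Z'$, and $0$ elsewhere.
For any vector $f$, its \emph{odd part} $h$ and \emph{even part} $p$ on a gadget
are given by $h_z:=(f_z-f_{z'})/2$ and $p_z:=(f_z+f_{z'})/2$.

\begin{lemma}[Odd and Even Parts]\label{lem:parts}
\begin{compactenum}[(a)]
\item If $\Co(s,t)h=\lambda h$, then $\M(s,t)\widehat h=\lambda\W'\widehat h$.
\item Suppose $\sum_{u\in V}\pi_uf_u=0$, and put $X:=\sum_{u\in V}\omega_uf_u^2$.
Then, for some $b_s\in[0,b]$,
\[
f^\top\M(s,t)f=\tau\Var'(f)+b_sX+2\delta\sum_j
\Bigl(h_j^\top(\Co_j(s,t)-\tau\I)h_j+p_j^\top(\Ce_j(s,t)-\tau\I)p_j\Bigr).
\]
\end{compactenum}
\end{lemma}

\begin{proof}
Put $F:=C(s)-\tau\I-\sigma\chi_{z_*}\chi_{z_*}^\top$. This matrix is the sum of
$\operatorname{diag}(\kappa_z+sa_z)$ and the Laplacian of the paths in the long
blocks, taken with edge weight $\rho$.

(a) We have $\widehat h\perp_{\omega'}\one$. On $Z$, step \textsf{(E0)} contributes
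$\delta\tau h$ to $\M(s,t)\widehat h$. Steps \textsf{(E1)} and \textsf{(E2)}
contribute $\delta(F+\sigma\chi_{z_*}\chi_{z_*}^\top)h$, and step \textsf{(E3)}
contributes $t\delta\eta(N\I+\one\one^\top)h$. The sum is $\delta\,\Co(s,t)h$. On
$Z'$ we get the negative of this. At each $u\in V$ the contributions of $z$ and
$z'$ cancel, and on the other gadgets every contribution is zero.

(b) By assumption, $\sum_u\pi_u(f_z-f_u)^2=f_z^2+X/\omega(V)$ for each new vertex
$z$. In \textsf{(E1)}, the terms containing $X$ sum to $b_sX$, where $b_s\le b$
by~\eqref{eq:rates}. On each gadget, the remaining terms of \textsf{(E1)} and the
paths of \textsf{(E2)} sum to $2\delta(h^\top Fh+p^\top Fp)$. The edge
$\{z_*,z_*'\}$ gives $2\delta\sigma h_{z_*}^2$. For \textsf{(E3)}, use
\[
\sum_{y,z\in Z}(f_y-f_{z'})^2
=2h^\top(N\I+\one\one^\top)h+2p^\top(N\I-\one\one^\top)p . \qedhere
\]
\end{proof}

Let $\En_H(f)$ be the energy of the edges of $H$, and let $\En'(f)$ be the energy
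of $H'$.

\begin{lemma}[Extreme Values of the Energy]\label{lem:bounds}
For every $f$,
\[
\mu_1\Var'(f)\le\En_H(f)+f^\top\M_0f\le\En'(f)
\le\En_H(f)+f^\top\M_1f\le\Lambda\Var'(f).
\]
Suppose $f\perp_{\omega'}\one$. If the first inequality is tight, then $f$ vanishes
on $V$. If the last one is tight, then $f$ is a linear combination of the vectors
$\widehat{h_j^+}$.
\end{lemma}

\begin{proof}
The two middle inequalities were noted in Section~\ref{sec:prelim}. All terms are
unchanged when a constant is added to $f$, so we may assume
$\sum_u\pi_uf_u=0$. With $|\cdot|$ denoting the Euclidean norm, put
$X_{\mathrm o}:=2\delta\sum_j|h_j|^2$ and $X_{\mathrm e}:=2\delta\sum_j|p_j|^2$.
Then
\[
\Var'(f)=(1+\zeta)X+X_{\mathrm o}+X_{\mathrm e}
-\frac1\Omega\Bigl(2\delta\sum_j\one^\top p_j\Bigr)^2 .
\]
By the Cauchy--Schwarz inequality, the subtracted term is at most
$bX_{\mathrm e}$. Hence
\begin{equation}\label{eq:var}
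X+X_{\mathrm o}+(1-b)X_{\mathrm e}\le\Var'(f)
\le(1+\zeta)X+X_{\mathrm o}+X_{\mathrm e}.
\end{equation}
We also have $\gamma_2(H)X\le\En_H(f)\le\gmax(H)X$.

By Lemmas~\ref{lem:cover} and~\ref{lem:parts}, there is a number $\mu'>\mu_1$ such
that
\[
\En_H(f)+f^\top\M_0f-\tau\Var'(f)
\ge\gamma_2(H)X+(\mu_1-\tau)X_{\mathrm o}+(\mu'-\tau)X_{\mathrm e}.
\]
By~\eqref{eq:var} and the choice of $\zeta$, the right side is at least
$(\mu_1-\tau)\Var'(f)$, and equality requires $X=X_{\mathrm e}=0$. In the same way,
\[
\En_H(f)+f^\top\M_1f-\tau\Var'(f)
\le(\gmax(H)+b)X+(\Lambda-\tau)X_{\mathrm o}
+(\Lambda-\tau-\min_j\sigma_j)X_{\mathrm e}.
\]
We have $\gmax(H)+b<\Lambda-\tau$ and $(\Lambda-\tau)b<\min_j\sigma_j$. So the
right side is at most $(\Lambda-\tau)\Var'(f)$. Equality throughout requires
$X=X_{\mathrm e}=0$ and $h_j\in\R h_j^+$ for all $j$.

In both equality cases, the translated vector is orthogonal to $\one$. It
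therefore equals the original vector whenever the latter is orthogonal to $\one$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\noindent\textbf{Degrees.}
Before the loops are added, a new vertex $z$ has degree $\chi_z^\top\M_1\chi_z$.
By Lemma~\ref{lem:bounds}, whose proof used only the intended degrees, this is at
most $\Lambda\delta\le\delta$. The new edges at $u\in V$ weigh at most
$\tau(1+\zeta)\omega_u+b\,\omega_u\le\zeta\omega_u$. Hence the loops can be added
as required, and property~1 holds. From now on, $\Lw$ denotes the operator of
$H'$.

\heading{Every element of $\Sigma$ is an eigenvalue.}
The vectors $-\widehat{h_j^-}$ and $\widehat{h_j^+}$ vanish on $V$, so the edges of
$H$ contribute nothing to~\eqref{eq:op}. Every new arc has non-positive
discrepancy at the first vector and non-negative discrepancy at the second. So
$\W'\Lw$ acts on them as $\M_0$ and $\M_1$, respectively. By
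Lemmas~\ref{lem:cover}(a) and~\ref{lem:parts}(a), they are eigenvectors with
eigenvalues $\mu_j$ and $\Lambda$. With Lemma~\ref{lem:bounds}, this also gives
$\gamma_2(H')=\mu_1$.

\heading{There are no other eigenvalues.}
Let $f$ be a non-constant eigenvector with eigenvalue $\lambda$. By
Lemma~\ref{lem:bounds} we have $\lambda>0$, so $f\perp_{\omega'}\one$ and
$\mu_1\le\lambda\le\Lambda$. Suppose that $\lambda<\Lambda$. We claim that $f$
vanishes on $V$ and on every gadget with $\mu_j<\lambda$.

For $\lambda=\mu_1$, the claim is the equality case of Lemma~\ref{lem:bounds}.
Otherwise, consider any gadget with $\mu_j<\lambda$; the first gadget is one of
them. Take $s$, $t$ and $h\ge0$ from Lemma~\ref{lem:cover}(c). The vector
$\widehat h$ vanishes on $V$ and does not increase along any new arc. By
Lemma~\ref{lem:parts}(a), it is a witness for $\lambda$. Choose $z$ with $h_z>0$.
Then $\widehat h$ strictly decreases along the arcs
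\[
(z,u),\quad(u,z'),\quad(z,y'),\quad(y,z')\qquad(u\in V,\ y\in Z).
\]
By Lemma~\ref{lem:witness}, $f$ equals a constant $c$ on $V\cup Z\cup Z'$. Only
\textsf{(E0)} now contributes to $\Lw f$ at $z$, so $\lambda c=\tau c$. Since
$\tau<\mu_1$, we get $c=0$. This proves the claim.

Next consider a gadget with $\mu_j\ge\lambda$, and let $f^j$ equal $f$ on this
gadget and $0$ elsewhere. We pair the equation $\Lw f=\lambda f$ with $f^j$. Step
\textsf{(E0)} contributes $\tau\|f^j\|_{\omega'}^2$. Steps
\textsf{(E1)}--\textsf{(E3)} of this gadget contribute their energy, because
$f=f^j$ on $V\cup Z\cup Z'$. No other edge contributes. Let $\En_{\mathrm{arc}}$ be
the energy of the arcs of this gadget. The computation in
Lemma~\ref{lem:parts}(b), followed by Lemma~\ref{lem:cover}, gives
\[
\lambda\|f^j\|_{\omega'}^2
=2\delta\bigl(h_j^\top\Co_j(0,-1)h_j+p_j^\top\Ce_j(0,-1)p_j\bigr)
+\En_{\mathrm{arc}}
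\ge\mu_j\|f^j\|_{\omega'}^2 .
\]
So $f^j=0$ unless $\lambda=\mu_j$. In that case $p_j=0$, $h_j\in\R h_j^-$ and
$\En_{\mathrm{arc}}=0$, and the last condition excludes positive multiples of
$h_j^-$. Since $f\ne0$, we conclude that $\lambda=\mu_j$ for some $j$, and that $f$
is a positive multiple of $-\widehat{h_j^-}$.

Finally, suppose that $\lambda=\Lambda$ and $m=1$. By Lemma~\ref{lem:bounds}, $f$
is a multiple of $\widehat{h_1^+}$. A negative multiple would have
$\En'(f)<f^\top\M_1f=\Lambda\|f\|_{\omega'}^2$, so the multiple is positive. This
proves property~2.

\heading{Expansion.}
Let $S\subset V$ satisfy $\omega(S)\le\omega(V)/2$ and
$\min\{\phi^+(S),\phi^-(S)\}=\phi_H$. Then $\omega'(S)\le\Omega/2$, and property~1
gives $\phi_{H'}\le\phi_H+\eps$.

For the lower bound, consider any cut of $H'$. Suppose first that both sides meet
$V$. Each side $S$ then has $\omega'(S)\le3\omega(S\cap V)$, so the edges of $H$
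alone give expansion at least $\phi_H/3$.

Otherwise, one side $S$ consists of new vertices only. Consider a block, in some
$Z$ or $Z'$, that meets $S$. If it is long, then either one of its path edges is
cut, or its first element lies in $S$ and the edges of \textsf{(E1)} at that
element are cut. In both cases, undirected edges of total weight at least
$\delta\rho$ are cut. The block has total degree $\delta\ell_k$, and
$\rho/\ell_k\ge\sqrt{\mu_1\Lambda}/40$. If the block is short, it has degree
$\delta$, and it contributes cut weight at least
$\delta\kappa_z\ge\delta\Lambda/(8q^2)\ge\delta\Lambda/12$. Different blocks use
different edges, so $\phi^\pm(S)\ge\sqrt{\mu_1\Lambda}/40$. This proves
property~3. \qed

\begin{proof}[Proof of Corollary~\ref{cor:feasible}]
The first statement follows from~\eqref{eq:cheeger} and
Proposition~\ref{prop:extreme}. For the second, let $H$ have two vertices, joined
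by an undirected edge of weight $\psi/2$, with loops that make both degrees equal
to $1$. Then $\phi_H=\psi/2$ and $\gamma_2(H)=\gmax(H)=\psi\in(\gamma,\Lambda)$.
Apply Theorem~\ref{th:main} with $\min\{\eps,\psi/2\}$ in place of $\eps$.
\end{proof}

\section{Asymmetry versus Size}
\label{sec:size}

The lower bound in Theorem~\ref{th:size} comes from the following lemma. Its
proof shows that a gap in the spectrum of the undirected part always produces an
additional eigenvector.

\begin{lemma}[Two Eigenvectors Force a Narrow Spectrum]\label{lem:gap}
If an $\eps$-undirected normal graph on $n$ vertices has $\gamma_2>0$ and exactly
two non-constant eigenvectors, then $\gmax\le(1+\eps)^{n-1}\gamma_2$.
\end{lemma}

\begin{proof}
Let $\M_0$ be the Laplacian of the undirected edges, and let
$0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\W^{-1}\M_0$. The energy
is $f^\top\M_0f$ plus a convex $C^1$ function, its gradient is $2\W\Lw f$, and
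\[
f^\top\M_0f\le\En(f)\le(1+\eps)f^\top\M_0f .
\]
Hence $\lambda_2\le\gamma_2\le(1+\eps)\lambda_2$ and
$\lambda_n\le\gmax\le(1+\eps)\lambda_n$. It suffices to prove that
$\lambda_{k+1}\le(1+\eps)\lambda_k$ for $2\le k<n$.

Suppose that this fails for some $k$. Let $X$ be spanned by the eigenvectors of
$\W^{-1}\M_0$ for $\lambda_2,\dots,\lambda_k$, and let $Y$ be spanned by those for
$\lambda_{k+1},\dots,\lambda_n$. For $x\in X$ and
$\gamma_2\le\lambda\le(1+\eps)\lambda_k$, define
\[
\Phi_\lambda(x):=\min_{y\in Y}\bigl(\En(x+y)-\lambda\|x+y\|_\omega^2\bigr).
\]
Since $\lambda\le(1+\eps)\lambda_k<\lambda_{k+1}$, the expression is strongly
convex in $y$, uniformly in $x$ and $\lambda$. So the minimizer $y_\lambda(x)$ is
unique and depends continuously on $(x,\lambda)$. By the envelope theorem,
$\Phi_\lambda$ is differentiable, and its gradient with respect to
$\langle\cdot,\cdot\rangle_\omega$ is the $X$-component of $2(\Lw f-\lambda f)$ at
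$f=x+y_\lambda(x)$. The components of this vector along $Y$ and along $\one$ are
zero. Thus every critical point $x\ne0$ of $\Phi_\lambda$ gives a non-constant
eigenvector with eigenvalue $\lambda$.

For $\lambda=\gamma_2$ we have $\Phi_\lambda\ge0$. For
$\lambda=(1+\eps)\lambda_k$, the choice $y=0$ shows that $\Phi_\lambda\le0$. By
continuity, some $\lambda$ in this range satisfies
$\max_{\|x\|_\omega=1}\Phi_\lambda(x)=0$. Since $\Phi_\lambda$ is positively
homogeneous of degree two, a maximizer on the unit sphere is a global maximizer on
$X$, and hence a critical point. Note that $\lambda<\lambda_{k+1}\le\gmax$.

If $\lambda>\gamma_2$, then $\gamma_2$, $\lambda$ and $\gmax$ are three distinct
positive eigenvalues. If $\lambda=\gamma_2$, then $\Phi_\lambda$ vanishes
identically. In that case $x$ and $-x$ give two different eigenvectors, in
addition to one for $\gmax$. Both cases contradict the assumption.
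\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:size}]
The lower bound follows from Lemma~\ref{lem:gap} and $\ln(1+\eps)\le\eps$.

For the upper bound, start from a two-vertex undirected graph whose non-zero
eigenvalue lies in $(\gamma,\Lambda)$. Apply the construction of
Theorem~\ref{th:main} with $\Sigma=\{\gamma,\Lambda\}$, but declare every block
short. The condition $\theta_{k+1}>\Lambda/4$ for short blocks was used only for
the lower bound on expansion. So the graph is still $\eps$-undirected, and
property~2 still holds. It has $2+2K=O(1+\eps^{-1}\ln(\Lambda/\gamma))$ vertices.
\end{proof}

\end{document}
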